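# Limits of Sum–Product Algorithms for Exact Bayesian Structure Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of exact Bayesian averaging over network structures with $n$ attributes and at most $k$ parents per attribute. Koivisto (2006) obtained the posterior probabilities of all edges by $O(kn2^n)$ additions and multiplications of nonnegative numbers, followed by a normalization. We show that no algorithm of this kind does better: for every $k$, even a single edge takes $\Omega(kn2^n)$ operations. For the marginal likelihood under the uniform order prior, the optimal number of multiplications is exactly $n(2^{n-1}-1)$. We also show that the factor $n^2$ saved by the forward–backward technique can be saved only once: for fixed $d$ and fixed $k\ge 7$, the joint posterior probabilities of all sets of $d$ edges take $\Theta(n^{2d-1}2^n)$ operations. The bounds need no complexity assumption. They extend to approximation within any factor and to $(\max,+)$ dynamic programming for optimal networks.

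## 1 INTRODUCTION

A Bayesian analysis of a network structure is usually reported through posterior probabilities of edges. Single edges indicate which direct relations the data support, and sets of edges show which relations occur together or compete. Each such probability is a sum over all directed acyclic graphs on the $n$ attributes.

These sums are expensive even when the prior is chosen for computational convenience. Koivisto and Sood (2004) evaluate one of them by dynamic programming over subsets of attributes. Koivisto (2006) added two ingredients. A forward–backward technique yields all $n(n-1)$ edge probabilities for the price of one, and an analysis of truncated Möbius transforms shows that this price is at most linear in the maximum indegree $k$. The total is $O(kn2^n)$ operations. One may ask whether any of the three factors can be reduced. One may also hope to apply the forward–backward idea a second time, to get all pairs of edges cheaply.

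This paper answers both questions for *monotone* algorithms, which only add and multiply nonnegative numbers. The two algorithms above belong to this class, which is attractive because it is free of numerical cancellation. In Section 3 we show that the recursion of Koivisto and Sood uses exactly the minimum number of multiplications. In Section 4 we construct a random network that forces a monotone algorithm to split the nodes, roughly, into an early and a late half. We use it in Section 5 to prove that $\Omega(kn2^n)$ operations are necessary, and in Section 6 to prove that all sets of $d$ edges take $\Omega(n^{2d-1}2^n)$ operations when $k\ge7$. For bounded $k\ge 7$ it is therefore optimal to rerun Koivisto's algorithm for every choice of $d-1$ edges.

We build on the method of Jerrum and Snir (1982), who bound the number of terms that one multiplication can serve. For $k=1$ our sums range over directed spanning trees. Their lower bound for these, of order $(4/3)^n/n$, is the best published bound we know of that applies to our problem. The same bound and an $O(n2^n)$ upper bound are recorded by Hertrich and Stargalla (2026), who study a stronger circuit model. Kluk and Nederlof (2025) treat spanning trees in graphs of bounded pathwidth and, like us, use Hamiltonian paths as hard instances. Kennes and Smets (1991) proved the untruncated fast Möbius transform optimal in a class of additive algorithms. A bound for a transform alone would not settle our questions, since an algorithm need not compute any transform.

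Section 7 discusses what the results leave open.

## 2 PRELIMINARIES

Let $V=\{1,\dots,n\}$ and $1\le k\le n-1$. A *structure* $G$ is a directed acyclic graph on $V$ whose parent sets $G_i$ have at most $k$ elements. We identify a graph with its edge set. An edge $(u,v)$ has *tail* $u$ and *head* $v$.

In an order-modular model (Friedman and Koller, 2003, Koivisto and Sood, 2004), the joint probability of the data and of the event that the structure contains an edge set $E$ is

$$Z_E=\sum_{G\supseteq E}\omega_G\prod_{i=1}^n\beta_i(G_i),\qquad \omega_G=\sum_{\prec\,\supseteq G}\ \prod_{i=1}^n q_i(U_i). \tag{1}$$

Here $\prec$ runs through the linear orders consistent with $G$, and $U_i$ is the set of predecessors of $i$. We regard the $q_i(U_i)$ as positive constants; the uniform order prior has $q_i\equiv1$. The *score* $\beta_i(G_i)$ is a local marginal likelihood times an arbitrary prior factor, so we regard the scores as independent variables. The posterior probability of $E$ is $Z_E/Z_\emptyset$. We study the cost of the polynomials $Z_E$, ignoring sets $E$ that lie in no structure.

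We recall the known upper bound. Let $\alpha_i(U)=q_i(U)\sum_{G_i\subseteq U}\beta_i(G_i)$. Then $Z_\emptyset=L(V)$, where $L(\emptyset)=1$ and

$$L(S)=\sum_{i\in S}\alpha_i(S-\{i\})\,L(S-\{i\}). \tag{2}$$

With an analogous backward function $R$, Koivisto (2006) writes

$$Z_{\{(u,v)\}}=\sum_{G_v\ni u}\beta_v(G_v)\gamma_v(G_v),\qquad \gamma_v(G_v)=\sum_{G_v\subseteq S\subseteq V-\{v\}}q_v(S)L(S)R(V-\{v\}-S).$$

By his Theorem 4, the sums defining each $\alpha_i$ and each $\gamma_v$ take $O(k2^n)$ additions. Hence $Z_\emptyset$ and all the single-edge polynomials take $O(kn2^n)$ operations, uniformly in $k$.

A *monotone circuit* starts from the scores and positive constants and applies binary addition and multiplication gates. Its *size* is the number of these gates. It may have several outputs, and we assume that every gate feeds some output. Setting scores to zero, and simplifying, does not increase the size. Thus a circuit for one value of $k$ gives circuits for all smaller values.

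Our lower bounds depend only on which monomials occur in (1). They therefore hold for arbitrary positive weights $\omega_G$. A standard argument (cf. Jerrum and Snir, 1982) extends them further. Suppose that the output of a monotone circuit is within some fixed factor of $Z_E$ for all positive scores. Substituting $\beta=e^{\theta s}$ and letting $\theta\to\infty$ shows that the exponent vectors of the two polynomials have the same convex hull. Those of $Z_E$ are 0–1 vectors, so they are all vertices of the hull and are its only integer points. Thus the two polynomials have the same monomials. The same reasoning applies to a $(\max,+)$ circuit that computes $\max_{G\supseteq E}\sum_i s_i(G_i)$ for all real $s$: its constants vanish under scaling, and we read $\max$ as addition and $+$ as multiplication.

We next fix some terminology. A *parse tree* is obtained by unfolding the circuit from an output, keeping both inputs of every multiplication and one input of every addition. Nothing cancels, so the monomials of an output are exactly those of its parse trees. We speak of a parse tree *of* the structure that its monomial represents.

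The subtree below a gate may be replaced by any other subtree below the same gate, and the result is a parse tree of the same output. Consequently each gate has a *scope* $A\subseteq V$: every monomial of the gate contains one score for each node of $A$, and no other score.

A multiplication gate is *proper* if the scopes $A_1,A_2$ of its inputs are nonempty. Its *parts* are $A_1$, $A_2$ and $A_3=V-A_1-A_2$, the last of which may be empty. The proper gates of a parse tree are distinct and form a binary tree with leaf set $V$. A proper gate *admits* a graph $H$ if it occurs in a parse tree of some structure that contains $H$. Replacing subtrees gives the following property.

**Exchange property.** *Suppose that a proper gate admits $H$ and $H'$, and let $A$ be one of its parts. Then the edges of $H$ with heads in $A$ and the edges of $H'$ with heads outside $A$ together form an acyclic graph.*

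For a proper gate $g$ and a set $W\subseteq V$ we write

$$M_W(g)=\frac{|W|!}{|A_1\cap W|!\,|A_2\cap W|!\,|A_3\cap W|!},\qquad M(g)=M_V(g).$$

## 3 THE NUMBER OF MULTIPLICATIONS

We first show that one gate can serve only a few node orders. The *path* of a linear order on $W\subseteq V$ consists of the edges from each node to its immediate successor.

Suppose that a proper gate admits the paths of two different orders $\pi$ and $\pi'$ on $W$, and that these induce the same order on each part. Delete their longest common suffix, so that they end in different nodes. Let $\ell_j$ be the last remaining node of $A_j$, if there is one; it is the same in both orders. The exchange property is symmetric in the parts, so we may assume that $\pi$ ends in $\ell_1$ and $\pi'$ ends in $\ell_2$. Let $y$ be the last node of $\pi$ outside $A_1$, and let $y'$ be the last node of $\pi'$ outside $A_2$.

Suppose that $y$ comes after $\ell_1$ in $\pi'$. Then the path of $\pi$ leads from $y$ to $\ell_1$ with all heads in $A_1$, and the path of $\pi'$ leads from $\ell_1$ to $y$ with no head in $A_1$. This cycle contradicts the exchange property. We get a symmetric contradiction if $y'$ comes after $\ell_2$ in $\pi$.

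One of these two cases must occur. The first occurs if $y=\ell_2$, and the second if $y'=\ell_1$. Otherwise $y=y'=\ell_3$, and the first occurs by the definition of $y'$. We have proved the following.

**Lemma 1 (Paths)** *An order on $W$ whose path is admitted by a proper gate $g$ is determined by the orders that it induces on the parts of $g$. In particular, $g$ admits the path of a uniformly random order on $W$ with probability at most $1/M_W(g)$.*

Now consider a circuit for $Z_\emptyset$ and a uniformly random order on $V$. By Lemma 1, the number of proper gates is at least the expected sum of $M(g)$ over the gates that admit its path. The path is a structure, so these include all proper gates of some parse tree. It remains to bound the sum of $M(g)$ over a parse tree. Jerrum and Snir meet the same minimization for the permanent; we include a proof for completeness.

Put $\sigma(s)=n\sum_{i<s}\binom{n-1}{i}$. Then $\sigma(1)=n$, $\sigma(n)=n2^{n-1}$, and $\sigma(s)+\sigma(n-s)=\sigma(n)$. We claim that a subtree with $s$ leaves contributes at least $\sigma(s)-n$. By induction it suffices to prove that

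$$\frac{n!}{a!\,b!\,c!}\ \ge\ \sigma(n)-\sigma(a)-\sigma(b)-\sigma(c)+n \tag{3}$$

whenever $a+b+c=n$ and $a,b\ge1$.

For $c=0$ this says $\binom na\ge n$. Otherwise we may assume by symmetry that $b$ is the smallest of the three numbers. We have $\sigma(b)\ge n$ and

$$\sigma(n)-\sigma(a)-\sigma(c)=\sum_{j=0}^{b-1}\frac{n!}{(a+j)!\,(c+b-1-j)!}.$$

The ratio of this sum to the left side of (3) is

- equal to $1$ if $b=1$;
- at most $2(\frac14+\frac14)=1$ if $b=2$ and $a,c\ge3$;
- at most $6(\frac1{20}+\frac1{16}+\frac1{20})<1$ if $b=3$;
- at most $b\cdot b!/(b+1)^{b-1}<1$ if $b\ge4$.

In the remaining case two of the numbers equal 2. Then (3) simplifies to $(n-5)(n-6)\ge0$, which holds for all integers. This proves the claim.

A whole parse tree thus contributes at least $n2^{n-1}-n$. When $q_i\equiv1$, the functions $\alpha_i$ need only additions, and (2) uses $|S|$ multiplications for each $S$ with $|S|\ge2$. The two counts agree.

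**Theorem 2 (Multiplications)** *For every $k\ge1$, a monotone circuit for $Z_\emptyset$ has at least $n(2^{n-1}-1)$ multiplication gates. Under the uniform order prior, recursion (2) attains this number.*

## 4 A RANDOM NETWORK WITH PROBES

Lemma 1 limits the number of orders that a gate serves, but it does not tell where the parts lie in those orders. To find this out, we attach a few special nodes to a random path. From now on $n$ is large, and hidden constants may depend on a fixed integer $d\ge1$ but not on $k$.

### 4.1 THE CONSTRUCTION

Given positions $h_1,\dots,h_d$, draw distinct nodes $z_1,\dots,z_d$ uniformly at random and call them *probes*. Let $W$ be the set of the other, *ordinary* nodes. Draw a uniform order $\pi$ on $W$, and give each ordinary node an independent uniform color from $\{1,\dots,d\}$. *Cut $j$* separates the first $h_j$ nodes of $\pi$ from the rest, and we think of $z_j$ as placed at this cut. The graph $H$ has the following edges.

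1. Each ordinary node has its two immediate predecessors in $\pi$ as parents.
2. The probe $z_j$, and each node of color $j$ before cut $j$, has the five nearest earlier nodes of color $j$ as parents.
3. Each node of color $j$ after cut $j$ has $z_j$ as a parent.

If fewer earlier nodes exist, we take all of them. The graph $H$ is acyclic. An ordinary node has at most 7 parents and at most 7 children, and a probe has at most 5 parents.

Fix a proper gate $g$. For each of the at most $3^d$ possible assignments of the probes to its parts, the probability of the assignment equals $M_W(g)/M(g)$. Hence

$$\mathbb E\,[1/M_W(g)]\le 3^d/M(g). \tag{4}$$

### 4.2 PARTS THAT STRADDLE A CUT

A set *$t$-straddles* a cut if it has at least $t$ ordinary nodes on each side of the cut. We show that a part of a gate admitting $H$ rarely straddles a cut unless it contains the probe of that cut.

Fix the probes, a proper gate $g$, and a set $J\subseteq\{1,\dots,d\}$. For each $j\in J$ fix a part $B_j$ of $g$ with $z_j\notin B_j$. We bound the probability that $g$ admits $H$ and that each $B_j$ $t$-straddles cut $j$. By Lemma 1 it is at most $1/M_W(g)$. This bound suffices for bounded $t$, so assume that $\tau:=\lceil t/(2d)\rceil\ge5$.

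Let $C_j$ be the set of nodes of color $j$ in $B_j$. Consider any $\pi$ whose path is admitted and for which the straddling conditions hold. By the Chernoff bound, the probability that some $C_j$ has fewer than $\tau$ nodes on a side of cut $j$ is at most $2d\,e^{-t/(8d)}$. Such outcomes contribute $O(t^{-4|J|})/M_W(g)$ in total. For the other outcomes we fix the colors and count the orders $\pi$.

Let $Y_j$ be the set of all $y\in B_j$ such that some graph admitted by $g$ has a directed path from $y$ to $z_j$ whose other nodes are outside $B_j$. This set does not depend on $\pi$. By the exchange property, no admitted graph has an edge from $z_j$ into $Y_j$. So if $g$ admits $H$, the nodes of $C_j$ after cut $j$ are outside $Y_j$.

In contrast, the last five nodes of $C_j$ before the cut are in $Y_j$. To see this, list the nodes of color $j$ from the first of those five up to the cut, and append $z_j$. Each entry is a parent of the next five entries, and only four entries after the first belong to $B_j$. From any entry we can therefore step forward through entries outside $B_j$ until we reach $z_j$.

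The order induced on $C_j$ thus has the following property: for some $r\ge\tau$, its last $r$ nodes are outside $Y_j$ and the five nodes before them are in $Y_j$. Under a uniform order on $C_j$, conditioning on the set of the last $r+5$ nodes shows that this has probability at most

$$\sum_{r\ge\tau}\binom{r+5}{5}^{-1}=O(t^{-4}).$$

The sets $C_j$ are disjoint. So independent uniform orders on the sets $A_i\cap W$ induce independent uniform orders on the $C_j$, and only a fraction $O(t^{-4|J|})$ of all triples of orders have the property for every $j\in J$. By Lemma 1, each triple accounts for at most one $\pi$. We conclude as follows.

**Lemma 3 (Probes)** *Fix the probes, a proper gate $g$, and a number $t\ge1$. For each $j\in J$ let $B_j$ be a part of $g$ that does not contain $z_j$. The probability that $g$ admits $H$ and that $B_j$ $t$-straddles cut $j$ for all $j\in J$ is $O(t^{-4|J|})/M_W(g)$.*

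### 4.3 CENTRAL GATES

Let $m=\lfloor n/2\rfloor$ and $w=\lceil\sqrt n\,\rceil$, and fix a constant $\lambda\ge1$. A proper gate $g$ is *central* if each of its parts has at most $n/2+\lambda w$ nodes. Let $c(g)$ be the size of its smallest part.

If $g$ is central and $c(g)$ is bounded, then the other two parts have $n/2+O(w)$ nodes, and Stirling's formula gives

$$M(g)=\Omega(n^{c(g)-1/2}2^n),\qquad M_W(g)=\Omega(n^{-1/2}2^n). \tag{5}$$

Moving a node from the smallest part to the smaller of the other two preserves the size bounds and does not increase the multinomial coefficient. So $M(g)=\Omega(n^{\min\{c(g),c_0\}-1/2}2^n)$ for every central gate and every constant $c_0$. By Lemma 1 and (4),

$$\Pr\{g\text{ admits }H\}=O\big(n^{1/2-\min\{c(g),c_0\}}\,2^{-n}\big). \tag{6}$$

The *pivot* of a parse tree is its lowest gate whose scope has more than $n/2+\lambda w$ nodes. The pivot is proper and central, and its part $A_3$ has fewer than $n/2-\lambda w$ nodes.

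## 5 THE ROLE OF THE MAXIMUM INDEGREE

We now show that $Z_\emptyset$ requires $\Omega(kn2^n)$ gates. Given a smaller circuit, we will add parents to $H$ so that the resulting structure has no parse tree.

Theorem 2 covers $k<14$, and we may decrease $k$ by a constant factor. So assume that $14\le k\le n/4$. Suppose that a circuit for $Z_\emptyset$ has at most $\varepsilon kn2^n$ gates, where $\varepsilon>0$ is a small constant.

### 5.1 CHOOSING THE GRAPH $H$

Take $d=2$, $h_1=m-w$, $h_2=m+w$, $\lambda=3$, and $t=\lfloor w/2\rfloor$. The *window* consists of the $2w$ ordinary nodes between the cuts. For an ordinary node $v$, let $U_v$ be the set of its predecessors in $\pi$.

Call a gate *active* if it is central and admits $H$. For a gate or score with scope $\{v\}$, let its *reach* be the set of ordinary nodes that occur in the parent sets of its scores. An addition gate with scope $\{v\}$ is *tight* if $v$ is in the window and the reach equals $U_v$.

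Given the probes, a gate whose reach has $u$ nodes can be tight only if $h_1\le u<h_2$. It is then tight with probability at most

$$\frac{u!\,(n-3-u)!}{(n-2)!}=O(n^{-1/2}2^{-n}). \tag{7}$$

We claim that some outcome of $H$ has the following four properties, with absolute hidden constants.

1. No active gate has $c(g)\ge3$.
2. There are $O(\varepsilon w)$ active gates with $c(g)=2$.
3. There are $O(\varepsilon kw)$ active gates with $c(g)=1$, and $O(\varepsilon kw)$ tight gates.
4. If a part of an active gate with $c(g)\ge1$ $t$-straddles cut $j$, then it contains $z_j$.

Indeed, by (6) and $k\le n$, the expected number of gates that violate property 1 is $O(n^{-1/2})$. By Lemma 3 and (4), a given gate violates property 4 with probability $O(t^{-4}n^{-1/2}2^{-n})$, so the expected number of such gates is also $O(n^{-1/2})$. The bounds in properties 2 and 3 hold in expectation by (6) and (7). Markov's inequality now proves the claim. Fix such an $H$.

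### 5.2 ADDING PARENTS

For a window node $v$, let $x_v$ be the number of active gates that have an input with scope $\{v\}$, and let $y_v$ be the number of tight gates with scope $\{v\}$. Call $v$ *cheap* if $x_v+y_v\le k-7$. An active gate counted in $x_v$ has $c(g)=1$ and is counted for no other node. By property 3, all but $O(\varepsilon w)$ window nodes are cheap.

Let $v$ be cheap, and consider those $x_v$ inputs. Each has its reach inside $U_v$. Otherwise, replacing a subtree would give $v$ a parent that follows it on the path of $\pi$, and would create a cycle.

Trace the inputs back through the circuit, skipping multiplications by constants. At a tight gate continue to both of its inputs, and stop elsewhere. The reach of a single score is smaller than $U_v$, because $k\le n/4$. So at every stopping point the reach is a proper subset of $U_v$.

If we visit $y$ tight gates, we follow $x_v+2y$ wires, and at least $y$ of these lead to tight gates. Hence there are at most $x_v+y_v\le k-7$ stopping points. For each of them choose a node of $U_v$ outside its reach, and add this node to the parents of $v$. The new parent set has at most $k$ elements. Its score occurs at no stopping point, and hence in none of the $x_v$ inputs.

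Doing this for every cheap node gives a structure $G\supseteq H$. Take a parse tree of $G$. Its central gates are active, and so *none of them has an input whose scope is a single cheap node*.

### 5.3 LOCATING THE WINDOW IN THE PARSE TREE

Consider the pivot and the proper gates below it whose scopes have at least $n/2-3w$ nodes. All these gates are central. Their input scopes of size less than $n/2-3w$, together with the part $A_3$ of the pivot, partition $V$. We call these sets *pieces*.

Each piece is a part of an active gate and has fewer than $n/2-3w$ nodes. By property 1 it is either *small*, with at most two nodes, or *large*, with at least $n/2-3w-2$ nodes. There are at most two large pieces.

Let $X$ be a large piece, and let $X'$ and $D$ be the other parts of its gate, with $|D|\le2$. The part $D$ is nonempty, because $|X|<n/2-3w$ and $|X'|\le n/2+3w$. So property 4 applies. The part $X'$ has more than $n/2+3w-4$ ordinary nodes, whereas each side of each cut has at most $n/2+w$. Therefore $X'$ $t$-straddles both cuts and contains both probes. It follows that $X$ $t$-straddles neither cut.

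If $X$ contained $t$ window nodes, it would have fewer than $t$ nodes before cut 1 and fewer than $t$ after cut 2. Then $|X|<2w+2t$, which is impossible for a large piece. So at least $2w-2t\ge w$ window nodes lie in small pieces.

However, a small piece is one of the following: the part $A_3$ of the pivot, an input scope of size two, or an input scope of size one. The first kind accounts for at most two nodes. The second accounts for $O(\varepsilon w)$ nodes, by property 2. The third contains no cheap node, so it accounts for $O(\varepsilon w)$ window nodes. Thus $w\le2+O(\varepsilon w)$, which is false for small $\varepsilon$ and large $n$. This proves the lower bound for $Z_\emptyset$.

Finally, consider a circuit for a single edge $(u,v)$. Set $\beta_u(\emptyset)=\beta_v(\{u\})=1$. Set to zero all other scores of $u$ and $v$, and all remaining scores whose parent sets meet $\{u,v\}$. The result has the monomials of $Z_\emptyset$ on the other $n-2$ nodes, so the lower bound applies again. Together with the upper bound of Section 2, this gives our first main result.

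**Theorem 4 (Single edges)** *Uniformly for $1\le k\le n-1$, the minimum size of a monotone circuit is $\Theta(kn2^n)$ for each of these tasks: computing $Z_\emptyset$, computing $Z_{\{e\}}$ for one given edge $e$, and computing $Z_{\{e\}}$ for all edges $e$.*

For $k=n-1$, the $(\max,+)$ version of the theorem shows that the $O(n^22^n)$ operation count of the standard algorithm for an optimal network (see, e.g., Silander and Myllymäki, 2006) is optimal in that model.

## 6 JOINT PROBABILITIES OF SEVERAL EDGES

We turn to the problem of computing $Z_E$ for all sets $E$ of $d$ edges. One solution is to enforce $d-1$ edges by setting the incompatible scores to zero, and to obtain the last edge by the forward–backward algorithm. Over all choices of the $d-1$ edges this takes $O(kn^{2d-1}2^n)$ operations. We show that $\Omega(n^{2d-1}2^n)$ operations are necessary when $k\ge7$. It suffices to treat $k=7$.

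Draw $s$ uniformly from $\{1,\dots,w\}$, put $h_j=m+jw+s$ for $j=1,\dots,d$, and draw $H$ with these cuts. Then draw each $u_j$ independently and uniformly from the ordinary nodes before cut $j$. Let

$$E=\{(u_1,z_1),\dots,(u_d,z_d)\},\qquad G=H\cup E.$$

The graph $G$ is a structure, so it has a parse tree at the output $Z_E$. Choose one, and *select* its pivot with $\lambda=d+3$. We will prove that every gate $g$ satisfies

$$\Pr\{g\text{ is selected}\}=O(n^{1-2d}\,2^{-n}). \tag{8}$$

Some gate is always selected, so (8) implies the lower bound.

Fix a gate $g$ that can be selected. If $c(g)\ge2d$, then (8) follows from (6). We may therefore assume that $g$ has one *small* part, with fewer than $2d$ nodes, and two *large* parts, with $n/2+O(w)$ nodes each.

Let $F_0$ be the set of edges $(u,v)$ such that $v$ is in the scope of $g$ and every monomial of $g$ makes $u$ a parent of $v$. Let $F$ consist of the edges of $F_0$ whose tails have at most $7+d$ children in $F_0$. If $g$ is selected, then

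$$F\subseteq G,\qquad\text{and}\qquad (u_j,z_j)\in F\ \text{ whenever } z_j\notin A_3. \tag{9}$$

The first statement holds because $G$, restricted to the scope, is a monomial of $g$. For the second, note that replacing the subtree below $g$ always gives a monomial of $Z_E$. Hence $(u_j,z_j)\in F_0$. Moreover, the ordinary node $u_j$ has at most $7+d$ children in $G\supseteq F_0$.

We distinguish two cases according to whether $|F|$ exceeds a sufficiently large constant $K=K(d)$.

### 6.1 GATES THAT FIX MANY EDGES

Suppose that $|F|>K$, and fix $s$ and the probes. The graph $F$ is acyclic and has bounded indegree and outdegree. Discard its $O(1)$ edges that touch a probe or have their head in the small part. If $K$ is large enough, the remaining edges have at least $4d+2$ distinct heads. Fix a set $Q$ of $4d+2$ such heads and one remaining edge into each of them. If $g$ is selected, these edges belong to $H$.

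Let $\ell=\lceil\log^2n\rceil$. For every $\pi$, with probability $1-n^{-\omega(1)}$ over the colors, any $\ell$ consecutive positions contain five nodes of each color. By Lemma 1, the exceptions contribute $n^{-\omega(1)}/M_W(g)$ to the probability that $g$ is selected. In all other outcomes, an edge of $H$ between ordinary nodes spans at most $\ell$ positions. We count the orders $\pi$ of the outcomes of this kind in which $g$ is selected.

Taking every second node of $Q$ along $\pi$ gives a set $D$ of $2d+1$ nodes, no two of them adjacent. There are $O(1)$ possibilities for $D$. By the first rule of the construction, the path of $\pi$ restricted to $W-D$ is contained in $H$, and so it is admitted. The set $D$ lies in the large parts. By Lemma 1, the number of possible restrictions is therefore at most

$$\prod_{i=1}^3|A_i\cap(W-D)|!\;=\;O(n^{-2d-1})\prod_{i=1}^3|A_i\cap W|!\,.$$

From any node of $D$, following the fixed edges backward leads in $O(1)$ steps to a specific node outside $D$. The two nodes are $O(\ell)$ positions apart. Thus each restriction extends to $O(\ell^{2d+1})$ of the orders being counted.

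The conditional probability that $g$ is selected is consequently $O(n^{-2d})/M_W(g)$. By (5), this implies (8).

### 6.2 GATES THAT FIX FEW EDGES

Suppose that $|F|\le K$. Fix $J\subseteq\{1,\dots,d\}$. It suffices to bound the probability that $g$ is selected and that $J=\{j:z_j\in A_3\}$.

By (9), for each $j\notin J$ the probe $z_j$ must be one of the $O(1)$ heads of $F$, and $u_j$ must be one of its $O(1)$ tails. Given the cuts, probes, order and colors, the conditions on the nodes $u_j$ hold with probability $O(n^{|J|-d})$. The probability we seek is therefore at most

$$O(n^{|J|-d})\cdot P_1\cdot P_2. \tag{10}$$

Here $P_1$ is the probability that $z_j\in A_3$ for all $j\in J$ and that $z_j$ is a head of $F$ for all $j\notin J$. The factor $P_2$ is the maximum, over such probes, of the conditional probability that $g$ admits $H$. In every case $P_1=O(n^{|J|-d})$.

If $J=\emptyset$, then $P_2=O(n^{1/2}2^{-n})$ by Lemma 1 and (5). So (10) is $O(n^{1/2-2d}2^{-n})$.

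Next suppose that $A_3$ is large. The large input scope then has more than $n/2+(d+3)w-3d$ ordinary nodes. Each side of each cut has at most $n/2+(d+1)w$ ordinary nodes, so this part $w$-straddles every cut. It contains no $z_j$ with $j\in J$. Lemma 3 and (5) give $P_2=O(n^{1/2-2|J|}2^{-n})$, and (10) is again $O(n^{1/2-2d}2^{-n})$.

It remains to treat the case where $A_3$ is small and $J\neq\emptyset$. Now every probe is confined to a set of bounded size, so $P_1=O(n^{-d})$. By (10), it is enough to show that

$$P_2=O(n^{1-|J|}\,2^{-n}). \tag{11}$$

Fix the probes. Let $a\ge a'$ be the numbers of ordinary nodes in the two input scopes, and put $t_j=|h_j-a|-2d$. Note that $t_j=O(w)$. We claim that if $t_j\ge1$, then $A_1$ or $A_2$ $t_j$-straddles cut $j$.

Suppose not. Each of $A_1,A_2$ then has fewer than $t_j$ ordinary nodes on some side of the cut. These sides are different, because each side has $n/2-O(w)$ ordinary nodes and $A_3$ is small. So $h_j$ differs from $a$ or from $a'$ by less than $t_j+2d=|h_j-a|$. But $h_j\ge n/2\ge(a+a')/2$ gives $|h_j-a'|\ge|h_j-a|$. This contradiction proves the claim.

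For $j\in J$, neither $A_1$ nor $A_2$ contains $z_j$. Hence Lemma 3 applies for each fixed $s$, with a union bound over the choices of the straddling parts. If $J=\{j\}$, averaging over $s$ bounds the conditional probability by

$$O(n^{1/2}2^{-n})\cdot\frac1w\sum_{s=1}^w\max\{1,t_j\}^{-4}=O(2^{-n}),$$

since $t_j$ takes each integer value at most twice as $s$ varies.

If $|J|\ge2$, we use that the cuts are at least $w$ apart. For every $s$, all but at most one of the indices $j\in J$ have $t_j\ge w/2-2d$. Lemma 3 then gives $P_2=O(n^{1/2-2(|J|-1)}2^{-n})$, which implies (11).

This completes the proof of (8) and establishes our second main result.

**Theorem 5 (Sets of edges)** *Fix $d\ge1$. For every $k\ge7$, a monotone circuit that computes $Z_E$ for all sets $E$ of $d$ edges has size $\Omega(n^{2d-1}2^n)$. For fixed $k\ge7$, the minimum size is $\Theta(n^{2d-1}2^n)$.*

## 7 CONCLUDING REMARKS

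Among monotone algorithms, the algorithm of Koivisto (2006) is optimal up to a constant factor, in both $n$ and $k$. Its forward–backward technique is an instance of computing all first derivatives of a function for the price of the function itself (Baur and Strassen, 1983). Theorem 5 shows that, for these sums, no further saving is available at higher orders. For example, the joint probabilities of all pairs of edges, which determine the posterior covariances of the edges, cost $\Theta(n^32^n)$ operations for fixed $k\ge7$.

The condition $k\ge7$ comes from the construction in Section 4. We have not determined the cost of several edges for smaller $k$. Theorems 2 and 4 have no such restriction.

All the bounds concern circuits that are correct for every choice of scores and that neither subtract nor divide. They do not exclude data-dependent pruning, and the other operations can matter greatly. For $k=1$ and $\omega_G\equiv1$, division reduces the cost of $Z_\emptyset$ to $O(n^3)$ (Fomin et al., 2016). The permanent, which has the same monotone multiplication count as in Theorem 2, can now be computed with $2^{n-\Omega(n)}$ ring operations (Curticapean, 2026; see also Fan and Kang, 2026). Can cancellation also lower the base 2 for the order-modular sum with bounded indegree?
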